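# A Short Proof of Invariance and Stability for Geometric Wavelet Scattering on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric scattering transform is a model of convolutional networks on compact Riemannian manifolds. Perlmutter, Gao, Wolf, and Hirn proved that it is locally invariant to isometries and, on bandlimited signals, stable to diffeomorphisms. Their proof relies on four results from spectral geometry. We give a short, self-contained proof that replaces all four by one application of the maximum principle. The argument also yields a stronger theorem: the bounds are independent of the depth of the network, and they hold at infinite depth with only the $\mathbf L^2$ norm of the signal on the right-hand side.

## 1. Introduction

The scattering transform of Mallat (2012) alternates fixed wavelet filters with a pointwise modulus and then averages the results. It provides a setting in which the invariance and stability expected of convolutional networks can be proved. Perlmutter et al. (2020) carried the construction to compact Riemannian manifolds. Their main results are local invariance to isometries (their Theorem 3.2) and its extension to diffeomorphisms acting on bandlimited signals (their Theorem 4.1).

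Their proof estimates the gradient of a filter's kernel one eigenspace at a time. It uses the eigenfunction bound of Hörmander (1968) and the gradient estimate of Shi and Xu (2010). The contributions are then summed, using the heat kernel estimates of Bérard et al. (1994) for the low-pass filter and Weyl's law for bandlimited signals. The resulting bounds grow with the depth. At infinite depth they contain the norm of all the propagated signals, a shortcoming that the authors leave for future work. Chew et al. (2022) later extended the transform to measure spaces, and Chua and Yang (2024) studied its non-windowed $\mathbf L^q$ versions. We know of no earlier simplification of the two original proofs.

In this paper we deduce both theorems from one estimate for spectral projections, stated in Section 2. A bandlimited signal is fixed by such a projection, and the low-pass filter is an average of such projections, so the same estimate handles both. It involves only the $\mathbf L^1$ norm of the input. Since the propagated signals are nonnegative, their $\mathbf L^1$ norms can be read off from the output of the network. This gives isometric invariance at every depth in Section 3, and diffeomorphism stability in Section 4. Complete proofs are in the appendices. Besides the smooth eigenbasis that defines the transform, their only geometric inputs are Bochner's identity and a lower bound for the volume of small balls.

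Several ingredients come from earlier work. Lemma A.1 and its proof by the maximum principle are due to Wang and Zhou (2012), who follow Li (1980) and Li and Yau (1980). We give a shortened version of their argument. Non-expansiveness is proved as in Mallat (2012). The reduction of stability to an estimate on the signal follows Wiatowski and Bölcskei (2018) and Perlmutter et al. (2020). Nonnegativity of the propagated signals has been used to prove energy decay, for instance by Zou and Lerman (2020) on graphs and by Getter (2026) on $\mathbb R^d$. A depth-independent translation bound on $\mathbb R^d$, for bandlimited low-pass filters, appears in Czaja et al. (2024). Our contribution is to reduce both theorems to the projection estimate, and to use its $\mathbf L^1$ form to remove the depth.

### 1.1. Notation

Throughout, $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with geodesic distance $r$ and Laplace–Beltrami operator $\Delta$. As in Perlmutter et al. (2020), signals are real valued. We fix a real orthonormal basis $\{\varphi_k\}_{k\ge0}$ of $\mathbf L^2(\mathcal M)$ with
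$$-\Delta\varphi_k=\lambda_k\varphi_k,\qquad 0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty .$$
The $\varphi_k$ are smooth and $\varphi_0$ is constant. We write $P_n$ for the orthogonal projection onto $E_n:=\operatorname{span}\{\varphi_0,\dots,\varphi_n\}$. For a diffeomorphism $\zeta$, set
$$V_\zeta f:=f\circ\zeta^{-1},\qquad \|\zeta\|_\infty:=\sup_{x\in\mathcal M} r(x,\zeta(x)).$$
The operator $V_\zeta$ is bounded on $\mathbf L^2(\mathcal M)$, and it is unitary if $\zeta$ is an isometry. The letter $C$ denotes a finite constant that depends only on $\mathcal M$ and may change from line to line.

## 2. Geometric wavelet transforms on manifolds

### 2.1. Low-pass filters and wavelets

Let $G:[0,\infty)\to[0,1]$ be non-increasing, with
$$G(0)=1,\qquad G(\lambda)\le e^{-\lambda}.$$
These are the hypotheses of the original theorems, and we assume them throughout. For $J,j\in\mathbb Z$, the low-pass and wavelet operators are defined by
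$$A_J\varphi_k:=G(2^J\lambda_k)\,\varphi_k,\qquad \Psi_j\varphi_k:=\big[G(2^{j-1}\lambda_k)^2-G(2^j\lambda_k)^2\big]^{1/2}\varphi_k .$$
The squared multipliers of $A_J$ and of the $\Psi_j$, $j\le J$, telescope to a sum of at most one. Hence
$$\|A_Ju\|_2^2+\sum_{j\le J}\|\Psi_ju\|_2^2\le\|u\|_2^2,\qquad u\in\mathbf L^2(\mathcal M).\tag{1}$$

### 2.2. Deformations of filtered signals

The following lemma contains all the geometry that we need. It is proved in Appendix A, where the second inequality is obtained by averaging the first.

**Lemma 2.1.** *For all $u\in\mathbf L^2(\mathcal M)$, $\zeta\in\mathrm{Diff}(\mathcal M)$, $n\ge0$, and $J\in\mathbb Z$,*
$$\|(I-V_\zeta)P_nu\|_2\le C\lambda_n^d\,\|\zeta\|_\infty\|u\|_1\tag{2}$$
*and*
$$\|(I-V_\zeta)A_Ju\|_2\le C2^{-dJ}\|\zeta\|_\infty\|u\|_1.\tag{3}$$

## 3. The geometric wavelet scattering transform

### 3.1. Defining the transform

Fix $J\in\mathbb Z$. A *path* of length $|p|=m\ge0$ is a sequence $p=(j_1,\dots,j_m)$ of integers $j_i\le J$. Define
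$$U[\emptyset]f:=f,\qquad U[p,j]f:=\big|\Psi_jU[p]f\big|,\qquad S_J[p]f:=A_JU[p]f .$$
For $0\le L\le\infty$, let
$$U_J^Lf:=\{U[p]f:|p|\le L\},\qquad S_J^Lf:=\{S_J[p]f:|p|\le L\}.$$
We omit the superscript when $L=\infty$. Such families are normed by $\|\{u_p\}\|_{2,2}^2:=\sum_p\|u_p\|_2^2$. Two standard properties of the transform are proved in Appendix B.

**Proposition 3.1.** *For all $f_1,f_2\in\mathbf L^2(\mathcal M)$ and $0\le L\le\infty$,*
$$\|S_J^Lf_1-S_J^Lf_2\|_{2,2}\le\|f_1-f_2\|_2 .$$
*Moreover, $U[p]$ and $S_J[p]$ commute with $V_\zeta$ whenever $\zeta$ is an isometry.*

### 3.2. Isometric invariance

Our first theorem is proved in Appendix C.

**Theorem 3.2.** *For all $\zeta\in\mathrm{Isom}(\mathcal M)$, $f\in\mathbf L^2(\mathcal M)$, $J\in\mathbb Z$, and $0\le L\le\infty$,*
$$\|S_J^Lf-S_J^LV_\zeta f\|_{2,2}\le C2^{-dJ}\|\zeta\|_\infty\|f\|_2 .$$

In Theorem 3.2 of Perlmutter et al. (2020), the last factor is $(L+1)^{1/2}\|f\|_2$ for finite $L$ and $\|U_Jf\|_{2,2}$ for $L=\infty$. Both are at least $\|f\|_2$, the latter because $U[\emptyset]f=f$. Thus both original bounds follow.

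## 4. Stability to diffeomorphisms

A signal $f$ is *$\lambda$-bandlimited*, for $\lambda>0$, if $\langle f,\varphi_k\rangle=0$ whenever $\lambda_k>\lambda$. The results of this section are proved in Appendix D.

**Theorem 4.1.** *Let $\zeta=\zeta_1\circ\zeta_2$, where $\zeta_1\in\mathrm{Isom}(\mathcal M)$ and $\zeta_2\in\mathrm{Diff}(\mathcal M)$. For every $\lambda$-bandlimited $f$, every $J\in\mathbb Z$, and $0\le L\le\infty$,*
$$\|S_J^Lf-S_J^LV_\zeta f\|_{2,2}\le C\Big[2^{-dJ}\|\zeta_1\|_\infty+\lambda^d\|\zeta_2\|_\infty\Big]\|f\|_2 .$$

By the comparison made after Theorem 3.2, this implies both bounds in Theorem 4.1 of Perlmutter et al. (2020). It also removes the second of the two limitations listed after that theorem, namely the factor $\|U_Jf\|_{2,2}$.

The non-windowed transform is $\overline Sf:=\{\|U[p]f\|_1\}_p$, where $p$ now ranges over all finite sequences of integers. For this transform we recover their Theorem 4.2, whose constant is announced in the statement but omitted from the display.

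**Corollary 4.2.** *Under the hypotheses of Theorem 4.1,*
$$\|\overline Sf-\overline SV_\zeta f\|_{\ell^2}\le C\lambda^d\|\zeta_2\|_\infty\|f\|_2 .$$

## 5. Conclusion

Invariance and bandlimited stability of geometric scattering both follow from one elementary estimate for spectral projections, with constants independent of the depth. We have not addressed stability for signals that are not bandlimited, or the separate single-filter commutator estimate that Perlmutter et al. (2020) propose as a step in that direction.

## References

- P. Bérard, G. Besson, and S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4, 1994.
- J. Chew, M. Hirn, S. Krishnaswamy, D. Needell, M. Perlmutter, H. Steach, S. Viswanath, and H.-T. Wu. Geometric scattering on measure spaces. arXiv:2208.08561, 2022.
- A. Chua and Y. Yang. Generalizing geometric nonwindowed scattering transforms on compact Riemannian manifolds. arXiv:2402.10771, 2024.
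- W. Czaja, B. Kolstoe, and D. Koralov. Translation-invariant behavior of general scattering transforms. arXiv:2410.21030, 2024.
- M. Getter. Universal admissibility for scattering transforms. arXiv:2608.18064, 2026.
- L. Hörmander. The spectral function of an elliptic operator. *Acta Math.* 121, 1968.
- P. Li. On the Sobolev constant and the $p$-spectrum of a compact Riemannian manifold. *Ann. Sci. École Norm. Sup.* 13, 1980.
- P. Li and S.-T. Yau. Estimates of eigenvalues of a compact Riemannian manifold. *Proc. Sympos. Pure Math.* 36, 1980.
- S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.
- M. Perlmutter, F. Gao, G. Wolf, and M. Hirn. Geometric wavelet scattering networks on compact Riemannian manifolds. *Proc. Mach. Learn. Res.* 107:570–604, 2020. arXiv:1905.10448.
- Y. Shi and B. Xu. Gradient estimate of an eigenfunction on a compact Riemannian manifold without boundary. *Ann. Global Anal. Geom.* 38, 2010.
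- J. Wang and L. Zhou. Gradient estimate for eigenforms of Hodge Laplacian. *Math. Res. Lett.* 19, 2012. arXiv:1109.4968.
- T. Wiatowski and H. Bölcskei. A mathematical theory of deep convolutional neural networks for feature extraction. *IEEE Trans. Inform. Theory* 64, 2018.
- D. Zou and G. Lerman. Graph convolutional neural networks via scattering. *Appl. Comput. Harmon. Anal.* 49, 2020.

## Appendix A. The Proof of Lemma 2.1

We use Bochner's identity for a smooth function $g$,
$$\tfrac12\Delta|\nabla g|^2=|\mathrm{Hess}\,g|^2+\mathrm{Ric}(\nabla g,\nabla g)+\langle\nabla g,\nabla\Delta g\rangle .$$
By compactness, there are constants $\kappa\ge0$ and $c>0$, depending only on $\mathcal M$, such that $\mathrm{Ric}\ge-\kappa$ and
$$\mathrm{vol}\,B(x,\rho)\ge c\rho^d\qquad\text{for all }x\in\mathcal M,\ 0<\rho\le\lambda_1^{-1/2}.$$
The volume bound follows by comparing the metric with the Euclidean one in finitely many charts. We first prove the estimate of Wang and Zhou (2012, Theorem 2.2(1)).

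**Lemma A.1.** *For $n\ge1$ and $f\in E_n$,*
$$\|f\|_\infty\le C\lambda_n^{d/4}\|f\|_2,\qquad \|\nabla f\|_\infty\le C\lambda_n^{(d+2)/4}\|f\|_2 .$$

*Proof.* Put $a:=\kappa+2\lambda_n$, so that $\lambda_1\le a\le C\lambda_n$. Write $Df:=(\nabla f,\sqrt a\,f)$. By compactness, $|Df(x)|$ attains a maximum $Q$ over all $x\in\mathcal M$ and all $f\in E_n$ with $\|f\|_2=1$, say at $x=x_0$ and $f=g$. Then $|Df|\le Q\|f\|_2$ for every $f\in E_n$, so it suffices to show that $Q\le Ca^{(d+2)/4}$.

Since $\Delta g\in E_n$ and $\|\Delta g\|_2\le\lambda_n$, we have $|D\Delta g|\le\lambda_nQ$. At the maximum point $x_0$ of $|Dg|^2=|\nabla g|^2+ag^2$, Bochner's identity and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
0\ge\tfrac12\Delta|Dg|^2&=|\mathrm{Hess}\,g|^2+\mathrm{Ric}(\nabla g,\nabla g)+a|\nabla g|^2+\langle Dg,D\Delta g\rangle\\
&\ge2\lambda_n|\nabla g|^2-\lambda_nQ^2 .
\end{aligned}
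$$
Thus $|\nabla g(x_0)|^2\le Q^2/2$, and therefore $a\,g(x_0)^2\ge Q^2/2$. With $\rho:=(8a)^{-1/2}$, this says $|g(x_0)|\ge2\rho Q$. Since $|\nabla g|\le Q$ everywhere, $|g|\ge\rho Q$ on $B(x_0,\rho)$. Hence
$$1=\|g\|_2^2\ge c\rho^{d+2}Q^2,$$
which is the required bound on $Q$. $\square$

*Proof of Lemma 2.1.* Let $f:=P_nu$. If $n=0$, then $f$ is constant and (2) is trivial. If $n\ge1$, the first bound of Lemma A.1 gives
$$\|f\|_2^2=\langle f,u\rangle\le\|f\|_\infty\|u\|_1\le C\lambda_n^{d/4}\|f\|_2\|u\|_1 .$$
So $\|f\|_2\le C\lambda_n^{d/4}\|u\|_1$, and the second bound gives
$$\|\nabla f\|_\infty\le C\lambda_n^{(d+1)/2}\|u\|_1\le C\lambda_n^d\|u\|_1,$$
where we used $\lambda_n\ge\lambda_1$ and $d\ge1$. Since $r(x,\zeta^{-1}(x))\le\|\zeta\|_\infty$, we have $|f-V_\zeta f|\le\|\nabla f\|_\infty\|\zeta\|_\infty$ pointwise. Taking $\mathbf L^2$ norms proves (2).

For $0<s<1$, let $n(s)$ be the largest $k$ with $G(2^J\lambda_k)>s$. It exists because $G(0)=1$ and $G(\lambda)\le e^{-\lambda}$, and the latter bound gives
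$$\lambda_{n(s)}\le2^{-J}\log(1/s).$$
As $G$ is non-increasing, $k\le n(s)$ holds exactly when $s<G(2^J\lambda_k)$. Comparing the coefficients of each $\varphi_k$, we obtain
$$A_Ju=\int_0^1P_{n(s)}u\,ds,$$
where the integrand is a bounded, piecewise constant function with values in $\mathbf L^2(\mathcal M)$. Now (2) yields
$$\|(I-V_\zeta)A_Ju\|_2\le C2^{-dJ}\|\zeta\|_\infty\|u\|_1\int_0^1\big(\log(1/s)\big)^d\,ds .$$
The last integral equals $d!$, which proves (3). $\square$

**Remark A.2.** If one wants only the original depth-dependent bounds, this appendix can be replaced by two textbook facts. These are the Sobolev embedding $H^{2d}(\mathcal M)\subset C^1(\mathcal M)$, valid since $2d>d/2+1$, and the elliptic estimate $\|v\|_{H^{2d}}\le C\|\Delta^dv\|_2$ for $v$ of mean zero. Together they give
$$\|v-V_\zeta v\|_2\le C\|\zeta\|_\infty\|\Delta^dv\|_2 .$$
Since $\|\Delta^dP_n\|\le\lambda_n^d$ and $\|\Delta^dA_J\|\le d!\,2^{-dJ}$, this proves (2) and (3) with $\|u\|_2$ in place of $\|u\|_1$. The sum in (5) below then becomes $\|U_J^Lf\|_{2,2}^2$, which is at most $(L+1)\|f\|_2^2$ by (4) with $f_2=0$.

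## Appendix B. The Proof of Proposition 3.1

*Proof.* Let $w_p:=U[p]f_1-U[p]f_2$ and $e_m:=\sum_{|p|=m}\|w_p\|_2^2$. The reverse triangle inequality gives $|w_{(p,j)}|\le|\Psi_jw_p|$. Applying (1) to each $w_p$ with $|p|=m$, we obtain
$$\sum_{|p|=m}\|A_Jw_p\|_2^2+e_{m+1}\le e_m .\tag{4}$$
Summing over $m$ gives $\sum_p\|A_Jw_p\|_2^2\le e_0=\|f_1-f_2\|_2^2$, which is the first claim.

If $\zeta$ is an isometry, then $V_\zeta$ commutes with $\Delta$ and so preserves each eigenspace. The operators $A_J$ and $\Psi_j$ act by scalars on each eigenspace, so they commute with $V_\zeta$. The modulus does too, and the second claim follows. $\square$

## Appendix C. The Proof of Theorem 3.2

*Proof.* By Proposition 3.1 and (3),
$$
\begin{aligned}
\|S_J^Lf-S_J^LV_\zeta f\|_{2,2}^2&=\sum_{|p|\le L}\|(I-V_\zeta)A_JU[p]f\|_2^2\\
&\le C2^{-2dJ}\|\zeta\|_\infty^2\sum_{|p|\le L}\|U[p]f\|_1^2 .
\end{aligned}\tag{5}
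$$
The empty path contributes $\|f\|_1^2\le\mathrm{vol}(\mathcal M)\|f\|_2^2$ to the last sum. For every other path, $U[p]f\ge0$. Since $G(0)=1$, the operator $A_J$ preserves integrals, and so
$$\|U[p]f\|_1=\int_{\mathcal M}S_J[p]f\,dx\le\mathrm{vol}(\mathcal M)^{1/2}\|S_J[p]f\|_2,\qquad p\ne\emptyset .\tag{6}$$
Proposition 3.1 with $f_2=0$ gives $\sum_p\|S_J[p]f\|_2^2\le\|f\|_2^2$. The last sum in (5) is therefore at most $2\,\mathrm{vol}(\mathcal M)\|f\|_2^2$. $\square$

## Appendix D. The Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $n$ be the largest index with $\lambda_n\le\lambda$. Then $f=P_nf$, so (2) and the Cauchy–Schwarz inequality give
$$\|f-V_{\zeta_2}f\|_2\le C\lambda^d\|\zeta_2\|_\infty\|f\|_2 .\tag{7}$$
We have $V_\zeta=V_{\zeta_1}V_{\zeta_2}$, and $V_{\zeta_1}$ is unitary. By the triangle inequality and Proposition 3.1,
$$\|S_J^Lf-S_J^LV_\zeta f\|_{2,2}\le\|S_J^Lf-S_J^LV_{\zeta_1}f\|_{2,2}+\|f-V_{\zeta_2}f\|_2 .$$
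Theorem 3.2 bounds the first term, and (7) bounds the second. $\square$

*Proof of Corollary 4.2.* Let $h:=V_{\zeta_2}f$. Isometries commute with each $U[p]$ and preserve $\mathbf L^1$ norms, so $\overline SV_\zeta f=\overline Sh$. For a nonempty path with entries at most $J$, the equality in (6) gives
$$\big|\,\|U[p]f\|_1-\|U[p]h\|_1\big|\le\mathrm{vol}(\mathcal M)^{1/2}\|S_J[p]f-S_J[p]h\|_2 .$$
For the empty path, the left side is at most $\mathrm{vol}(\mathcal M)^{1/2}\|f-h\|_2$. Summing the squares, applying Proposition 3.1, and letting $J\to\infty$, we get
$$\|\overline Sf-\overline Sh\|_{\ell^2}^2\le2\,\mathrm{vol}(\mathcal M)\|f-h\|_2^2 .$$
The result now follows from (7). $\square$
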